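\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tp}{\top}
\newcommand{\taub}{\bar\tau}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Isc}{{\.I}{\c{s}}canl{\i}}

\title{A short proof of the length-independent certificate\\
for chains of delayed neural modules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
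A theorem of \Isc{} certifies global asymptotic stability and a common
$L_2$-gain bound for all open chains, and all even rings of at least four
modules, built from two alternating types of neural modules. It assumes
slope-restricted activations, two bounded continuous delays, local matrix
conditions and one linear matrix inequality (LMI) on a cell of two modules.
This paper gives a shorter proof with the same hypotheses, matrices and
margins. When the certificate is evaluated at midpoints instead of integral
averages, it splits into four terms, each of which has a nonnegative integral
along any signal that starts at rest. One Cauchy--Schwarz inequality then
replaces the Wirtinger-based inequality and the reciprocally convex lemma, and
no Lyapunov--Krasovskii functional is constructed. Padding with zeros reduces
every open chain to a ring. The same approach proves that the cell LMI is
necessary for the repeated variables to certify all lengths with a given
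margin, and that its order can be lowered from 96 to 64, or from 104 to 72 for
the gain, without changing strict feasibility.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A stability test for a network of repeated modules is most useful when it does
not have to be run again each time a module is added. \Isc{}
\citep{iscanli2026} obtained such a test for neural modules of two alternating
types, with slope-restricted activations and two bounded delays that may vary
arbitrarily fast. The main result there, Theorem~2, states that local
conditions and one linear matrix inequality (LMI) of fixed order give
stability, or an $L_2$-gain bound, for all open chains and all even rings of at
least four modules.

The proof in \citep{iscanli2026} has a temporal and a spatial part. The
temporal part differentiates a Lyapunov--Krasovskii functional (LKF) that
contains double integrals. It applies the Wirtinger-based inequality on two
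subintervals, joins the bounds by the reciprocally convex lemma and treats
degenerate intervals separately. The spatial part computes the boundary term of
an even open chain, decomposes the matrices of chains and of rings, and reaches
the remaining chains by a restriction argument.

Most of these steps can be omitted. A matrix inequality holds at every vector,
so it need not be evaluated at the vector for which it was designed. Four of
the twelve blocks of that vector are integral averages of the state, and they
do not enter the dynamics. If midpoints are put in their place, the Wirtinger
terms vanish, and what remains can be integrated term by term. In space, a
module whose coordinates are zero can only increase the quadratic form of the
certificate. An open chain is therefore dominated by a ring that contains it.

The paper makes three contributions.
\begin{enumerate}
\item A proof of Theorems~1 and~2 of \citep{iscanli2026} at full strength
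(Theorems~\ref{thm:network} and~\ref{thm:uniform} below). It uses one auxiliary
statement, Lemma~\ref{lem:pos}, and no result of \citep{iscanli2026}. Beyond
calculus, it needs only Picard iteration, Gronwall's inequality and the
Cauchy--Schwarz inequality.
\item A direct proof that the cell LMI is necessary for fixed type variables to
certify all lengths (Lemma~\ref{lem:exact}). It avoids the Fej\'er--Riesz
theorem, keeps the exact margin and also covers the gain.
\item Cell LMIs of orders 64 and 72 that are feasible with some positive margin
exactly when the original ones are (Corollary~\ref{cor:small}).
\end{enumerate}
The first item does not depend on the other two.

Section~\ref{sec:related} credits the sources of the ideas, and
Section~\ref{sec:problem} fixes the model. Section~\ref{sec:method} states the
results, Section~\ref{sec:compare} compares the two proofs, and
Section~\ref{sec:conclusion} sums up. All proofs are in the Appendix.

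\section{Related work}
\label{sec:related}

\subsection{Delay-dependent criteria}
The model, the certificate and the statements of Theorems~\ref{thm:network}
and~\ref{thm:uniform} are those of \citep{iscanli2026}, which contains the only
earlier proof that we know of. That proof relies on the Wirtinger-based
inequality \citep{seuret2013} and the reciprocally convex lemma
\citep{park2011}. Zhang, He, Jiang and Wu \citep{zhang2017} showed that, for a
simple non-augmented LKF, the Wirtinger-based and Jensen inequalities lead to
equivalent criteria. The midpoint substitution and Corollary~\ref{cor:small}
are instances of this phenomenon. Seuret, Gouaisbaut and Liu \citep{seuret2016}
derived the reciprocally convex bound from an integral inequality, and Feng,
Nguang and Perruquetti \citep{feng2019} bypassed it for distributed delays. The
piecewise vector in the proof of Lemma~\ref{lem:pos} is taken from this line of
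work.

\subsection{Integral quadratic constraints}
Lemma~\ref{lem:pos} is a finite-horizon integral quadratic constraint in the
sense of Megretski and Rantzer \citep{megretski1997}, and its first term is the
classical Popov term. Input--output arguments are an established alternative to
LKFs for time-varying delays \citep{fridman2006,pfifer2015}. Cutting off a
solution to remove its initial data is a standard device, and so is deducing
its convergence from $y,\dot y\in L_2$. Here these tools are applied directly
to the matrices of \citep{iscanli2026}, with no frequency-domain step.

\subsection{Networks of identical subsystems}
LMIs of the size of one subsystem go back at least to D'Andrea and Dullerud
\citep{dandrea2003}. Langbort and D'Andrea \citep{langbort2005} transfer
guarantees from spatially invariant extensions to finite systems by reflection,
which requires a symmetry that is not assumed here. Our computation on rings is
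the one in \citep{iscanli2026}. That paper also uses the sign of the neighbour
terms to pass from a chain to its subchains. We use the same sign to pass from
rings to all chains at once. The matrix constructed in Lemma~\ref{lem:exact} is
a required supply in the sense of Willems \citep{willems1972}. It is also the
Schur complement from which Dritschel and Woerdeman \citep{dritschel2005} prove
the operator Fej\'er--Riesz theorem.

\section{Problem formulation}
\label{sec:problem}

\emph{Notation:} For symmetric $H$, not necessarily definite, put
$|x|_H^2=x^\tp Hx$. The Euclidean norm is $|\cdot|$, the norm of
$L_2[0,\infty)$ is $\|\cdot\|_2$, and $\Sym(H)=H+H^\tp$. The symbols $\col$,
$\diag$ and $\star$ denote a stacked vector, a block diagonal matrix and a
block determined by symmetry.

Consider $N$ modules with two states each, and let $n=2N$. The types
$\sigma(i)\in\{1,2\}$ of the modules alternate. The network with input $w$ and
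output $y$ is
\begin{equation}
\label{eq:model}
\dot y(t)=-Dy(t)+Ag(y(t))+\sum_{k=1}^2B_k\,g\bigl(y(t-\tau_k(t))\bigr)+w(t),
\end{equation}
where $g(p)=\col(f_1(p_1),\dots,f_n(p_n))$, $D=\diag(D_{\sigma(i)})$ is
positive diagonal, $A=\diag(A_{\sigma(i)})$ and $B_1=\diag(B_{1,\sigma(i)})$.
For each neighbour pair $(i,i')$, the matrix $B_2$ has the $2\times2$ block
$F_f$ in position $(i,i')$ and $F_b$ in position $(i',i)$. It is zero
elsewhere. The pairs of an open chain are $(i,i+1)$ for $i<N$, and a ring has
the further pair $(N,1)$. The family $\Nc$ comprises the open chains with
$N\ge1$ and either first type, and the rings with even $N\ge4$.

The standing assumptions are the following.

\emph{(H1)} Each $f_i$ vanishes at $0$ and has all its difference quotients in
$[\ell^-,\ell^+]$, where $\ell^-<\ell^+$.

\emph{(H2)} The delays $\tau_k:[0,\infty)\to[0,\taub_k]$, $k=1,2$, are
continuous.

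\emph{(H3)} On $[-h,0]$, where $h=\max_k\taub_k$, the state equals a continuous
history $\phi$.

\section{Methodology}
\label{sec:method}

\subsection{Rate-free network certificate}
\label{ssec:network}
The variables are $n\times n$ matrices $P=P^\tp$, $S_k\succeq0$ and
$R_k\succeq0$, diagonal matrices $\Pi,T_j,T_{ab}\succeq0$, and matrices
$X_k\in\R^{2n\times2n}$. Here $k=1,2$, $j=0,1,2$ and $0\le a<b\le2$. For an
arbitrary vector
\[
\xi=\col(y_0,y_1,y_2,\bar y_1,\bar y_2,g_0,g_1,g_2,
\nu_1,\nu_2,\omega_1,\omega_2)\in\R^{12n},
\]
define
\begin{align*}
\Ac\xi&=-Dy_0+Ag_0+B_1g_1+B_2g_2,\\
\Fc_k\xi&=\col(y_0-y_k,\ y_0+y_k-2\nu_k,\ y_k-\bar y_k,\
y_k+\bar y_k-2\omega_k),\\
\Rc_k&=\begin{bmatrix}\diag(R_k,3R_k)&X_k\\ \star&\diag(R_k,3R_k)\end{bmatrix},
\end{align*}
and let $\Sc(p,r;T)=(r-\ell^-p)^\tp T(\ell^+p-r)$. The certificate is built
from the quadratic form $q(\xi,v)=q_P+q_S+q_R+q_T$ on $\R^{12n}\times\R^n$,
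where
\begin{equation}
\label{eq:q}
\begin{aligned}
q_P&=2(Py_0+\Pi g_0)^\tp v,\\
q_S&=\textstyle\sum_k\bigl(|y_0|_{S_k}^2-|\bar y_k|_{S_k}^2\bigr),\\
q_R&=\textstyle\sum_k\bigl(\taub_k^2|v|_{R_k}^2-|\Fc_k\xi|_{\Rc_k}^2\bigr),\\
q_T&=\textstyle\sum_j\Sc(y_j,g_j;T_j)+\sum_{a<b}\Sc(y_a-y_b,g_a-g_b;T_{ab}).
\end{aligned}
\end{equation}
Writing $q(\xi,v)=|\xi|_L^2+2\xi^\tp Wv+|v|_{\tilde R}^2$ defines the matrices
$L$, $W$ and $\tilde R=\sum_k\taub_k^2R_k\succeq0$ of \citep{iscanli2026}. The
certificate matrices of that paper are the symmetric matrices $\Xi$ and
$\tilde\Xi(\gamma)$ with
\begin{equation}
\label{eq:Xi}
|\xi|_\Xi^2=q(\xi,\Ac\xi),\qquad
|\col(\xi,w)|_{\tilde\Xi(\gamma)}^2=q(\xi,\Ac\xi+w)+|y_0|^2-\gamma^2|w|^2,
\end{equation}
and its conditions are
\[
\text{(C1) }P+\ell^-\Pi\succ0,\qquad
\text{(C2) }\Rc_1,\Rc_2\succeq0,\qquad
\text{(C3) }\Xi\prec0.
\]

For a signal $u$ and $t\ge0$, let $\xi_u(t)$ be the vector with the blocks
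\begin{equation}
\label{eq:mid}
\begin{gathered}
y_0=u(t),\qquad y_k=u(t-\tau_k(t)),\qquad \bar y_k=u(t-\taub_k),\qquad
g_j=g(y_j),\\
\nu_k=\tfrac12(y_0+y_k),\qquad \omega_k=\tfrac12(y_k+\bar y_k).
\end{gathered}
\end{equation}
The second line departs from \citep{iscanli2026}, where $\nu_k$ and $\omega_k$
are integral averages. It makes the second and fourth blocks of $\Fc_k\xi_u$
zero. A solution of \eqref{eq:model} still satisfies $\dot y=\Ac\xi_y+w$. The
next lemma concerns arbitrary signals and does not involve the dynamics.

\begin{lemma}
\label{lem:pos}
Assume (H1), (H2), (C1) and (C2). Let $u:\R\to\R^n$ vanish on $(-\infty,0]$ and
be locally absolutely continuous with a locally square-integrable derivative.
Then
\[
\int_0^{t_1}q\bigl(\xi_u(t),\dot u(t)\bigr)\,dt\ge0
\qquad\text{for all }t_1\ge0.
\]
\end{lemma}

Taking for $u$ a solution with zero history gives the gain bound. Taking for
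$u$ a free solution multiplied by a cutoff gives stability.

\begin{theorem}[{\citep[Theorem~1]{iscanli2026}}]
\label{thm:network}
Assume (H1)--(H3), (C1) and (C2).

(a) Let (C3) hold and $w\equiv0$. Then \eqref{eq:model} has a unique solution
on $[0,\infty)$. It tends to zero and satisfies
$\sup_{t\ge0}|y(t)|\le\beta\|\phi\|_\infty$, where $\beta$ depends neither on
$\phi$ nor on the delay functions. The only equilibrium is the origin.

(b) Let $\tilde\Xi(\gamma)\prec0$. Then (C3) holds, and
$\|y\|_2\le\gamma\|w\|_2$ for $\phi=0$ and all $w\in L_2[0,\infty)$.
\end{theorem}

\subsection{Size-uniform certificate}
\label{ssec:uniform}
Choose one set of variables with $n=2$ for each type, with the signs prescribed
in Section~\ref{ssec:network}. These \emph{type variables} satisfy the
\emph{local conditions} if both sets satisfy (C1) and (C2). The variables of a
network are block diagonal over its modules, and each module contributes the
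block of its type. For $X_k$, this rule applies to each of the four $n\times n$
blocks.

A \emph{cell} is a module of type 1 followed by one of type 2. The subscript
$c$ marks the matrices of this two-module chain. Let $e_{y,0}$ and $e_{g,2}$
extract the blocks $y_0$ and $g_2$ from its vector $\xi\in\R^{48}$, and put
\[
a_0=\Ac_c,\qquad
a_+=\begin{bmatrix}0&0\\F_f&0\end{bmatrix}e_{g,2},\qquad
a_-=\begin{bmatrix}0&F_b\\0&0\end{bmatrix}e_{g,2}.
\]
The cell blocks of \citep{iscanli2026} are
\begin{equation}
\label{eq:cell}
\begin{aligned}
\Xi_0&=L_c+\Sym(W_ca_0)+a_0^\tp\tilde R_ca_0+a_+^\tp\tilde R_ca_+
+a_-^\tp\tilde R_ca_-,\\
\Xi_1&=W_ca_++a_-^\tp W_c^\tp+a_0^\tp\tilde R_ca_++a_-^\tp\tilde R_ca_0,\\
\tilde\Xi_0&=\begin{bmatrix}\Xi_0+e_{y,0}^\tp e_{y,0}&W_c+a_0^\tp\tilde R_c\\
\star&\tilde R_c-\gamma^2I\end{bmatrix},\qquad
\tilde\Xi_1=\begin{bmatrix}\Xi_1&a_-^\tp\tilde R_c\\
\tilde R_ca_+&0\end{bmatrix}.
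\end{aligned}
\end{equation}
To treat stability (a) and gain (b) together, write
\[
(H,H_0,H_1)=
\begin{cases}
(-\Xi-I,\ -\Xi_0-I,\ -\Xi_1)&\text{in case (a)},\\
(-\tilde\Xi(\gamma),\ -\tilde\Xi_0,\ -\tilde\Xi_1)&\text{in case (b)}.
\end{cases}
\]
Of these three matrices, only $H$ depends on the network. The cell LMI, of
order 96 in case (a) and 104 in case (b), asks for a symmetric $Y$ with
\begin{equation}
\label{eq:gram}
M=\begin{bmatrix}Y&H_1\\H_1^\tp&H_0-Y\end{bmatrix}\succeq\epsilon I.
\end{equation}

\begin{theorem}[{\citep[Theorem~2]{iscanli2026}}]
\label{thm:uniform}
Suppose that the local conditions hold and that \eqref{eq:gram} has a solution
with $\epsilon>0$. Then every network in $\Nc$ satisfies (C1), (C2) and
$H\succeq2\epsilon I$, that is,
\[
\Xi\preceq-(1+2\epsilon)I\quad\text{in case (a)},\qquad
\tilde\Xi(\gamma)\preceq-2\epsilon I\quad\text{in case (b)}.
\]
Under (H1)--(H3), every network in $\Nc$ therefore has the stability properties
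of Theorem~\ref{thm:network}(a). In case (b), all of them also have $L_2$ gain
at most $\gamma$ for zero history.
\end{theorem}

\begin{remark}
The proofs do not use that a module has two states. They also cover the
module-wise delays of \citep[Remark~2]{iscanli2026}, where each module emits
its signals with its own delays satisfying (H2). One forms \eqref{eq:mid} with
the delays of each module, applies Lemma~\ref{lem:pos} to each module and adds
the results.
\end{remark}

\subsection{Exactness and a smaller certificate}
The matrix bound in Theorem~\ref{thm:uniform} has a converse with the same
margin. For case (a) and $\epsilon=0$, it is contained in
\citep[Lemma~4]{iscanli2026}.

\begin{lemma}
\label{lem:exact}
Fix the type variables, one of the two cases and $\epsilon\ge0$. If
$H\succeq2\epsilon I$ for every open chain that consists of whole cells, then
\eqref{eq:gram} has a solution.
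\end{lemma}

The proof of Theorem~\ref{thm:network} never uses $\nu_k$ and $\omega_k$ as
free coordinates, which suggests deleting them. Let $\xi'\in\R^{8n}$ consist of
the other blocks, and let $q'(\xi',v)$ be $q$ with the midpoints of
\eqref{eq:mid} inserted. This form involves $X_k$ only through its leading
$n\times n$ block $X_k'$. The \emph{reduced problem} consists of the local
conditions and \eqref{eq:gram}, formed from $\xi'$ and $q'$, with (C2) replaced
by
\[
\Rc_k'=\begin{bmatrix}R_k&X_k'\\ \star&R_k\end{bmatrix}\succeq0,\qquad k=1,2.
\]
Its cell LMI has order 64 in case (a) and 72 in case (b).

\begin{corollary}
\label{cor:small}
Fix the network data, the slope and delay bounds and, in case (b), $\gamma$.
The local conditions and \eqref{eq:gram} are feasible for some $\epsilon>0$ if
and only if the reduced problem is feasible for some, possibly different,
$\epsilon>0$.
\end{corollary}

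\section{Comparison of the proofs}
\label{sec:compare}
Table~\ref{tab:compare} sets the two arguments side by side. They share the
existence theory, the elementary consequences of (H1) and the computation on
rings. The Wirtinger-based inequality, the reciprocally convex lemma and the
Fej\'er--Riesz theorem are quoted in \citep{iscanli2026}. The Appendix uses
none of them and quotes nothing in their place.

\begin{table}[ht]
\centering\small
\caption{Steps of the two proofs.}
\label{tab:compare}
\begin{tabular}{@{}p{0.15\linewidth}p{0.44\linewidth}p{0.34\linewidth}@{}}
\toprule
Step&Proof in \citep{iscanli2026}&This paper\\
\midrule
Energy estimate&LKF with double integrals, its regularity, its derivative and
its upper and lower bounds&Four nonnegative integrals\\[2pt]
Delay term&Two Wirtinger bounds, reciprocal convexity, and separate cases for
$\taub_k=0$ and $\tau_k(t)\in\{0,\taub_k\}$&One Cauchy--Schwarz inequality, no
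cases\\[2pt]
Bound and convergence&Monotonicity and coercivity of the LKF, then uniform
continuity&Both from $y,\dot y\in L_2$\\[2pt]
Open chains&Boundary formula, decomposition with end terms, and restriction to
subchains&Zero padding in a ring\\[2pt]
Converse&Complex test vectors and the operator Fej\'er--Riesz
theorem&Minimization of a real quadratic form\\
\bottomrule
\end{tabular}
\end{table}

No new computations are reported. Theorem~\ref{thm:uniform} has the matrices
and margins of the original, so it applies to the same numerical solutions. In
the reduced stability problem, each type has 37 scalar variables and $Y$ has
528. The total is 602, compared with 1298 in \citep{iscanli2026}.
Corollary~\ref{cor:small} does not concern the augmented variant in
\citep[Remark~3]{iscanli2026}, in which the averages also occur outside
$\Fc_k\xi$.

\section{Conclusion}
\label{sec:conclusion}
The size-uniform certificate of \citep{iscanli2026} rests on two properties of
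the form $q$. Evaluated at midpoints, it has a nonnegative integral along every
signal that starts at rest, and this yields stability and the gain bound. It is
nonnegative when $\xi=0$, and this carries the matrix bound from rings to all
open chains. The Wirtinger terms play no part in either property, and they can
be removed from the certificate without affecting strict feasibility.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:pos}]
We show that each term of \eqref{eq:q} has a nonnegative integral. By (H1),
$q_T\ge0$ at every $t$. Also by (H1), $2\int_0^rf_i\ge\ell^-r^2$ for all real
$r$, so
\[
\int_0^{t_1}q_P\,dt=|u(t_1)|_P^2+2\sum_i\Pi_{ii}\int_0^{u_i(t_1)}f_i(s)\,ds
\ge|u(t_1)|_{P+\ell^-\Pi}^2\ge0.
\]
If $\psi\ge0$ vanishes on $(-\infty,0)$, then
\begin{equation}
\label{eq:shift}
\int_0^{t_1}\psi(t-\theta)\,dt\le\int_0^{t_1}\psi(t)\,dt
\qquad\text{for }\theta\ge0.
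\end{equation}
With $\psi=|u|_{S_k}^2$, this settles $q_S$. For $q_R$, fix $t$ and $k$ and set
\[
p(\theta)=
\begin{cases}
\col(\dot u(t-\theta),0,0,0),&0\le\theta\le\tau_k(t),\\
\col(0,0,\dot u(t-\theta),0),&\tau_k(t)<\theta\le\taub_k.
\end{cases}
\]
Then $\int_0^{\taub_k}p(\theta)\,d\theta=\Fc_k\xi_u(t)$ by \eqref{eq:mid}, and
$|p(\theta)|_{\Rc_k}^2=|\dot u(t-\theta)|_{R_k}^2$. Since $\Rc_k\succeq0$, the
Cauchy--Schwarz inequality gives
\[
|\Fc_k\xi_u(t)|_{\Rc_k}^2\le
\taub_k\int_0^{\taub_k}|\dot u(t-\theta)|_{R_k}^2\,d\theta .
\]
By \eqref{eq:shift}, the integral of the right-hand side over $[0,t_1]$ is at
most $\taub_k^2\int_0^{t_1}|\dot u|_{R_k}^2\,dt$. This settles $q_R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:network}]
The right-hand side of \eqref{eq:model} is Lipschitz in the past of $y$, in the
supremum norm, with a constant $\Lambda$ that does not depend on the delays.
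Picard iteration thus gives a unique solution on $[0,\infty)$ for each
$w\in L_2$. It is locally absolutely continuous there, and
$\dot y=\Ac\xi_y+w$ is locally square integrable. For $w=0$, Gronwall's
inequality gives
\begin{equation}
\label{eq:gronwall}
|y(t)|+|\dot y(t)|\le(1+\Lambda)e^{\Lambda t}\|\phi\|_\infty,\qquad t>0.
\end{equation}

(b) Setting $w=0$ in \eqref{eq:Xi} shows (C3). Along a solution, \eqref{eq:Xi}
gives $|y|^2+q(\xi_y,\dot y)\le\gamma^2|w|^2$ almost everywhere. For $\phi=0$,
Lemma~\ref{lem:pos} applies to $y$ extended by zero. Hence
$\int_0^{t_1}|y|^2\,dt\le\gamma^2\|w\|_2^2$ for every $t_1$.

(a) Let $\Xi\preceq-\lambda I$ with $\lambda>0$, and let $t_0=h+1$. Put
$u(t)=\min\{t,1\}\,y(t)$ for $t\ge0$ and $u(t)=0$ for $t<0$. By
\eqref{eq:gronwall} and (H1),
$\int_0^{t_0}q(\xi_u,\dot u)\,dt\le C\|\phi\|_\infty^2$, where $C$ depends
neither on $\phi$ nor on the delay functions. For $t>t_0$ we have $\xi_u=\xi_y$
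and $\dot u=\dot y=\Ac\xi_y$, so $q(\xi_u,\dot u)\le-\lambda|\xi_y|^2$.
Lemma~\ref{lem:pos} now yields
\[
\lambda\int_{t_0}^\infty|\xi_y|^2\,dt\le C\|\phi\|_\infty^2 .
\]
Since $|y|\le|\xi_y|$, both $|y|^2$ and its derivative $2y^\tp\Ac\xi_y$ are
integrable on $[t_0,\infty)$. Thus $|y|^2$ has a limit, the limit is zero, and
\[
|y(t)|^2=-2\int_t^\infty y^\tp\Ac\xi_y\,ds
\le2\|\Ac\|\,C\lambda^{-1}\|\phi\|_\infty^2\qquad\text{for }t\ge t_0.
\]
Together with \eqref{eq:gronwall} on $[0,t_0]$, this gives $\beta$. As all
solutions tend to zero, there is no other equilibrium.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Up to a permutation, the matrices in (C1) and (C2) are direct sums of their
local versions, so both conditions hold. Let $x=\xi$ and $w=0$ in case (a), and
$x=\col(\xi,w)$ in case (b). A superscript $(i)$ marks the coordinates of
module $i$, and $q_\sigma$ is the form $q$ of type $\sigma$. By \eqref{eq:Xi},
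\begin{equation}
\label{eq:sum}
-|x|_H^2=\sum_{i=1}^N\Bigl(q_{\sigma(i)}\bigl(\xi^{(i)},v^{(i)}\bigr)
+\rho\bigl(x^{(i)}\bigr)\Bigr),\qquad v=\Ac\xi+w,
\end{equation}
where $\rho(x)=|\xi|^2$ in case (a) and $\rho(x)=|y_0|^2-\gamma^2|w|^2$ in case
(b).

\emph{Rings.} Let $\zeta_j$, $w_j$ and $x_j$ be the parts of $\xi$, $w$ and $x$
in cell $j$, with $j$ taken modulo the number of cells. Cell $j$ contributes
\[
|\zeta_j|_{L_c}^2+2\zeta_j^\tp W_cv_j+|v_j|_{\tilde R_c}^2+\rho(x_j),\qquad
v_j=a_0\zeta_j+a_+\zeta_{j+1}+a_-\zeta_{j-1}+w_j,
\]
to \eqref{eq:sum}. We have $a_-^\tp\tilde R_ca_+=0$, because $a_-$ and $a_+$
map into different modules of the cell and $\tilde R_c$ is block diagonal.
Every other product in the expansion involves one cell or two consecutive
cells. Summing over $j$ and shifting the index collects these products into the
blocks \eqref{eq:cell}:
\begin{equation}
\label{eq:ring}
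|x|_H^2=\sum_j\bigl(|x_j|_{H_0}^2+2x_j^\tp H_1x_{j+1}\bigr).
\end{equation}
The terms $|x_j|_Y^2-|x_{j+1}|_Y^2$ sum to zero around the ring. Hence
\[
|x|_H^2=\sum_j|\col(x_j,x_{j+1})|_M^2\ge2\epsilon|x|^2 .
\]

\emph{Open chains.} Regard the chain as an arc of an even ring with at least
two more modules, and extend $x$ by zero. This changes neither $|x|$ nor the
terms of \eqref{eq:sum} on the arc, since the new neighbours emit zero. Each
new module adds $q_{\sigma(i)}(0,v^{(i)})\ge0$, because $\tilde R\succeq0$. So
the sum \eqref{eq:sum} for the chain is at most the sum for the ring, which is
at most $-2\epsilon|x|^2$.

The remaining assertions follow from Theorem~\ref{thm:network}.
\end{proof}

This completes the proof of the main theorem. The two proofs below concern the
supplementary results.

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Place cell vectors $x_1,\dots,x_m$ between two zero cells in an open chain.
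Closing this chain into a ring changes no term of \eqref{eq:sum}. By
\eqref{eq:ring} and the hypothesis,
\[
Q(x_1,\dots,x_m):=\sum_{j=1}^m|x_j|_{H_0-2\epsilon I}^2
+2\sum_{j=1}^{m-1}x_j^\tp H_1x_{j+1}\ge0 .
\]
The minimum of this semidefinite form over $x_1,\dots,x_{m-1}$ is a
semidefinite form $|x_m|_{Z_m}^2$. Restricting to $x_1=0$ shows that
$Z_{m+1}\preceq Z_m$, so the matrices $Z_m$ converge to some $Z$. Appending $r$
to a minimizing sequence that ends in $p$ gives
\[
|r|_{Z_{m+1}}^2\le|p|_{Z_m}^2+2p^\tp H_1r+|r|_{H_0-2\epsilon I}^2
\qquad\text{for all }p,r.
\]
In the limit, this is \eqref{eq:gram} with $Y=Z+\epsilon I$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:small}]
The matrix arguments for Theorem~\ref{thm:uniform} and Lemma~\ref{lem:exact}
apply unchanged to $q'$. Each of the two problems is therefore feasible exactly
when some type variables satisfy its local conditions and make its matrix $\Xi$,
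or $\tilde\Xi(\gamma)$, at most $-\lambda I$ on all of $\Nc$ for one
$\lambda>0$. In case (a), this uses that scaling the variables achieves
$\lambda>1$.

If the original problem has this property, so does the reduced one. Indeed,
$\Rc_k'$ is a principal submatrix of $\Rc_k$, and inserting the midpoints gives
a vector with $|\xi|\ge|\xi'|$.

Conversely, let the reduced problem have the property. Since $\|\Ac\|$ is
bounded on $\Nc$, the property persists when a small $\delta I\succ0$ is added
to each $R_k$. Put $X_k=\diag(X_k',0)$. Up to a permutation,
$\Rc_k=\diag(\Rc_k',3R_k,3R_k)\succeq0$, and
\[
q(\xi,v)\le q'(\xi',v)-3\delta\sum_k
\bigl(|y_0+y_k-2\nu_k|^2+|y_k+\bar y_k-2\omega_k|^2\bigr).
\]
The vector $\Ac\xi$ depends only on $\xi'$, and $|\xi|^2$ is at most an
absolute constant times the sum of $|\xi'|^2$ and the four squares above. Hence
the original problem has the property as well.
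\end{proof}

\end{document}
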